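# Statistical Consistency of the Scholtes Relaxation in Bilevel Hyperparameter Optimization for Nonlinear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation of a support vector machine (SVM) with a Gaussian kernel can be written as a mathematical program with equilibrium constraints (MPEC) and solved by driving the parameter $t$ of the Scholtes relaxation to zero. We ask whether the resulting stationary points are nearly stationary for the population tuning problem when the sample size $N$ is large. Under regularity assumptions, and with the penalty $C$ of order $1/N$, the answer changes at $t=N^{-2}$, up to logarithmic factors. For $N^{-2}\ll t\ll N^{-1}$, every Karush–Kuhn–Tucker point of the relaxed problem is consistent, and $t=N^{-4/3}$ gives an error of order $N^{-1/3}$ up to logarithms. For $t\ll N^{-2}$, and for the MPEC itself, even local minimizers are inconsistent. They become dense in a neighborhood of the population solution that does not shrink with $N$. Their number is at least of order $N^d$, where $d$ counts the hyperparameters that are not at a bound.

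**Keywords:** support vector classification, bilevel optimization, Scholtes relaxation, statistical consistency, spurious local minimizers

## 1 Introduction

An SVM with a Gaussian kernel has two hyperparameters, a penalty $C$ and an inverse squared bandwidth $\gamma$. Selecting them by cross-validation is a bilevel program, in which the leader minimizes a validation loss and one follower per split trains a classifier. For linear kernels, this approach was developed by Kunapuli et al. (2008). Coniglio et al. (2023) treated the Gaussian kernel, studied the qualification conditions of the resulting MPEC, and solved it by the relaxation method of Scholtes (2001). Ward et al. (2025) and Li et al. (2025) obtained further qualification and convergence results for such problems.

These analyses, like the error bounds of Ralph and Wright (2004), keep the problem data fixed. The relaxation is then a numerical device, and the goal is a local solution of the MPEC. However, the validation loss is itself only an estimate of the risk on new data, and local solutions of an estimated problem need not approximate those of the true one.

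For smooth losses, gradients converge uniformly, so that stationary points are consistent. See Mei et al. (2018) for empirical risk minimization and El Khoury et al. (2025) for kernel bilevel problems. Davis and Drusvyatskiy (2022) prove graphical convergence of subgradients for averages of weakly convex losses, while Wang et al. (2026) show that a benign population landscape need not be inherited by a nonsmooth empirical risk. None of these works covers a follower trained with the hinge loss. There, the number of complementarity constraints grows with the sample, and all of them are coupled through one classifier.

### 1.1 Aim and scope of the paper

We address the following question, which to our knowledge has not been considered.

> *For which values of the relaxation parameter does stationarity for the relaxed cross-validation problem imply approximate stationarity for the population problem?*

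Two features of our setting should be stated at once. First, we take $C$ proportional to $1/N$ and restrict the rescaled hyperparameters to a box, so that there is a fixed population problem. Second, the leader uses the multiplier of the follower's equality constraint as the bias. On the feasible set of the MPEC, this agrees with the averaged bias of Coniglio et al. (2023) whenever that average is defined. We do not analyze the averaged bias off that set.

### 1.2 Main contributions of the paper

Let $l$ be the dimension of the data and $\kappa:=(\log N)^{l+1}$.

1. If $\kappa/N^2\ll t\ll1/N$, all Karush–Kuhn–Tucker (KKT) points of the relaxed problem are nearly stationary for the population problem, with an explicit rate (Theorem 3).
2. If $0\le t\ll1/(\kappa N^2)$, local minimizers proliferate throughout a fixed neighborhood of a nondegenerate population stationary point (Theorem 5).
3. We verify all assumptions for an explicit family of distributions, with the hinge loss at both levels (Proposition 6). Hence the exponent $2$ is sharp.

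The proofs borrow several ideas. The population Hessian and the linear expansion of the classifier are kernel versions of those of Koo et al. (2008). The averaging behind Theorem 3 resembles the Hessian estimator of Powell (1991) in quantile regression. Theorem 5 uses stability in the sense of Bousquet and Elisseeff (2002), and a local modification argument in the spirit of the pattern theorem of Kesten (1963).

### 1.3 Structure of the paper

Section 2 formulates the relaxed and population problems. Sections 3 and 4 treat the two sides of the threshold, and Section 5 concludes. The proofs are in the appendices.

## 2 Mathematical Formulation of the Problem

We write $[k]:=\{1,\dots,k\}$, $s^\pm:=\max\{\pm s,0\}$, and $P[h]:=\int h\,dP$. Let $\phi:\mathbb R^l\to H$ be the canonical feature map of the kernel $\exp(-\|x-x'\|^2)$. A classifier is a pair $\omega=(w,b)\in\mathcal H:=H\times\mathbb R$, and $\Pi\omega:=(w,0)$. For $z=(x,y)\in\mathbb R^l\times\{\pm1\}$, set

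$$\psi_\gamma(z):=y\,(\phi(\sqrt\gamma x),1),\qquad r(z;\omega,\gamma):=\langle\omega,\psi_\gamma(z)\rangle-1 .$$

Thus $r^-$ is the hinge loss and $\|\psi_\gamma\|=\sqrt2$. We put $\dot\psi:=\partial_\gamma\psi_\gamma$ and omit $\gamma$ when it is clear.

### 2.1 Cross-validation and its Scholtes relaxation

The sample is divided into $k\ge2$ equal folds, with $k$ fixed. Split $i$ has $m=(k-1)N/k$ training points. Its training and validation empirical measures are $P_i$ and $\bar P_i$. With $c:=mC$, its training problem is

$$\min_\omega\ \tfrac12\|w\|^2+c\,P_i[r^-]. \tag{1}$$

**Basic Settings.**

(i) The observations are independent with law $P$, which has a Lipschitz density $p(x,y)$ with compact support.

(ii) The leader's loss $\ell(r)$ is either the hinge loss $r^-$ or a $C^2$ function.

(iii) The hyperparameter $\vartheta=(c,\gamma)$ ranges over a compact box $\Theta\subset(0,\infty)^2$ with nonempty interior.

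Split $i$ has variables $\alpha^{(i)},\sigma^{(i)}\in\mathbb R^m$ and $u^{(i)}\in\mathbb R$. Suppressing $i$, they define $\omega:=(\sum_j\alpha_jy_j\phi(\sqrt\gamma x_j),u)$ and $r_j:=r(z_j;\omega,\gamma)$. The relaxed problem is

$$\begin{aligned}\min_{C,\gamma,\alpha,\sigma,u}\quad&\frac1k\sum_{i\in[k]}\bar P_i\big[\ell(r(\cdot;\omega^{(i)},\gamma))\big]\\ \text{s.t.}\quad&(mC,\gamma)\in\Theta\quad\text{and, in each split, for all } j\in[m],\\ &\textstyle\sum_{j'}\alpha_{j'}y_{j'}=0,\quad 0\le\alpha_j\le C,\quad\sigma_j\ge0,\quad r_j+\sigma_j\ge0,\\ &\alpha_j(r_j+\sigma_j)\le t,\qquad\sigma_j(C-\alpha_j)\le t.\end{aligned}\tag{NLP-$t$}$$

For $t=0$, the constraints of a split are the optimality conditions of (1), and we recover the MPEC. We denote by $F_{N,t}(\vartheta)$ the optimal value with $\vartheta$ held fixed. When $\ell$ is the hinge loss, the KKT conditions are understood with a subgradient of $\ell$ at each validation point.

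### 2.2 Population problem

Let $\omega_\vartheta$ solve (1) with $P$ in place of $P_i$, and set $r_\vartheta:=r(\cdot;\omega_\vartheta,\gamma)$. With $R(\omega,\gamma):=P[\ell(r)]$, the population tuning problem is

$$\min_{\vartheta\in\Theta}\ F(\vartheta):=R(\omega_\vartheta,\gamma). \tag{2}$$

**Assumption 1.** *For each $\vartheta\in\Theta$, the gradient $\nabla_xr_\vartheta$ has no zero on the margin $M_\vartheta:=\{z\in\operatorname{supp}p:r_\vartheta(z)=0\}$, and $p$ is positive at some point of $M_\vartheta$.*

Let $\nu_\vartheta$ be the measure on $M_\vartheta$ with density $p/\|\nabla_xr_\vartheta\|$ with respect to surface measure (counting measure if $l=1$). Define

$$\Psi(\omega,\gamma):=P[1\{r<0\}\psi],\qquad A:=\Pi+c\int\psi\otimes\psi\,d\nu_\vartheta .$$

**Proposition 1.** *Under Assumption 1, $A$ is coercive, $\omega_\vartheta$ is unique, and $\omega_\vartheta$ and $F$ are $C^1$ in $\vartheta$. Evaluate all derivatives at $(\omega_\vartheta,\gamma)$, and put $q_\vartheta:=A^{-1}\nabla_\omega R$ and $\eta_\vartheta:=\langle q_\vartheta,\psi\rangle$. Then*

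$$\begin{aligned}\partial_cF&=P[1\{r_\vartheta<0\}\eta_\vartheta],\\ \partial_\gamma F&=\partial_\gamma R+cP\big[1\{r_\vartheta<0\}\langle q_\vartheta,\dot\psi\rangle\big]-c\int\eta_\vartheta\langle\omega_\vartheta,\dot\psi\rangle\,d\nu_\vartheta .\end{aligned}\tag{3}$$

*If $\ell$ is the hinge loss, then $\eta_\vartheta=-\partial_cr_\vartheta$ and $\partial_cF<0$.*

We measure stationarity for (2) by

$$\operatorname{res}(\vartheta):=\operatorname{dist}\big(-\nabla F(\vartheta),\,N_\Theta(\vartheta)\big),$$

where $N_\Theta$ is the normal cone. From now on, $t$ depends on $N$, and $N\to\infty$. The threshold cannot be seen from function values alone.

**Proposition 2.** *Let Assumption 1 hold and $Nt\to0$. Then $\sup_\Theta|F_{N,t}-F|\to0$ in probability.*

In particular, global minimizers are consistent on both sides of the threshold.

## 3 Stationary Points Above the Threshold

**Theorem 3.** *Let Assumption 1 hold, $Nt\to0$, and $N^2t/\kappa\to\infty$. There is a constant $B$ such that, with probability tending to one:*

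(i) *(NLP-$t$) has a global minimizer, and every local minimizer is a KKT point;*

(ii) *the hyperparameters of every KKT point satisfy*

$$\operatorname{res}(\vartheta)\le B\epsilon_N,\qquad\epsilon_N:=Nt\log\frac1{Nt}+\sqrt{\frac{\kappa}{N^2t}} .$$

*In particular, $t=N^{-4/3}$ gives $\operatorname{res}(\vartheta)=O(\sqrt\kappa\,N^{-1/3})$.*

**Remark 4.** Put $\tau:=t/C$. The relaxed constraints confine $(r_j,\alpha_j/C)$ to the region between two nonincreasing curves, whose slopes are $-D(r)$ and $-D(-r)$, where

$$D(r):=\tau r^{-2}\,1\{r>\tau\}.$$

The leader uses the validation data to decide which curve each training point lies on. Since $D(r)$ and $D(-r)$ both integrate to one, this decision does not affect the limit. Either curve yields a kernel estimate of $\nu_\vartheta$, based on about $N\tau\asymp N^2t$ observations.

## 4 Local Minimizers Below the Threshold

### 4.1 Proliferation of local minimizers

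**Assumption 2.** *The point $\vartheta^*$ satisfies $\operatorname{res}(\vartheta^*)=0$ and lies in the relative interior of a face $\Phi$ of $\Theta$ of dimension $d\in\{1,2\}$. If $d=1$, then $\nabla F(\vartheta^*)\ne0$. For every nonzero vector $a$ parallel to $\Phi$,*

$$\int\big|\eta_{\vartheta^*}\;a^\top\nabla_\vartheta r_{\vartheta^*}\big|\,d\nu_{\vartheta^*}>0 .$$

For the hinge loss, $\Phi$ is the edge on which $c$ is largest. The last condition then says that some margin point of positive density moves, to first order, both with $c$ and with $\gamma$.

For $V\subset\mathbb R^2$, let $n_N(V)$ count the points of $V$ that are the hyperparameters of a local minimizer of (NLP-$t$).

**Theorem 5.** *Let Assumptions 1 and 2 hold. There is a relatively open neighborhood $U$ of $\vartheta^*$ in $\Phi$, independent of $N$ and $t$, with the following property. If $t\ge0$ and $\kappa N^2t\to0$, then for every open set $V\subset\mathbb R^2$ that meets $U$,*

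$$\lim_{\rho\downarrow0}\ \liminf_{N\to\infty}\ \mathbb P\big(n_N(V)\ge\rho N^d\big)=1 .$$

Each minimizer that we construct is optimal among all feasible points with nearby hyperparameters. For $t=0$, it is therefore a local solution of the bilevel problem itself, and not only of its KKT reformulation.

### 4.2 Illustrative example

Let $l=1$, and let $g_\lambda$ be the triangular probability density on $[-\lambda,\lambda]$. Set

$$p(x,1):=(\tfrac12-\varepsilon)g_\lambda(x-2)+\varepsilon g_\lambda(x-1),\qquad p(x,-1):=p(-x,1).$$

Take the hinge loss and $\Theta=[3,4]\times[0.2,0.3]$.

**Proposition 6.** *For sufficiently small $\varepsilon>0$, and then sufficiently small $\lambda>0$, Assumption 1 holds. Assumption 2 holds with $d=1$ at a global minimizer $\vartheta^*$ of (2), and $\vartheta^*$ is a limit of nonstationary points of $\Phi$.*

The function $\operatorname{res}$ is lower semicontinuous, so the set of stationary points of (2) is closed. Theorems 3 and 5 therefore give the following.

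**Corollary 7.** *In this example, let $t=N^{-e}$.*

(i) *If $1<e<2$, the hyperparameters of all KKT points approach the stationary set of (2), uniformly and in probability.*

(ii) *If $e>2$, or if $t=0$, there is a fixed open set $V$, at positive distance from the stationary set, in which the number of local minimizers is at least of order $N$ in probability.*

## 5 Conclusion and Future Work

For SVM tuning, the Scholtes parameter also acts as a statistical bandwidth. Stationarity at $t/C\approx N^{-1/3}$ certifies approximate stationarity for the population problem, whereas exact local optimality for the MPEC does not.

Theorem 5 concerns the existence of spurious minimizers, and does not say which of them a given solver reaches. We have not determined the size of $U$, an upper bound on the number of minimizers, or the behavior within the logarithmic window around $N^{-2}$. The regime $NC\to\infty$ also remains open.

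## Appendix A. Proofs for Section 2

Throughout the appendices, $N$ is large and $\tau=t/C\asymp Nt$. We write $\|h\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant of $h$ in $x$.

**Lemma 8.** *There is $\delta>0$ such that, for $\vartheta\in\Theta$, $\|\omega-\omega_\vartheta\|\le\delta$, $s\le2\delta$, every interval $I\subset[-s,s]$, and every Lipschitz $h$,*

$$P[h1\{r\in I\}]=|I|\Big(\int h\,d\nu_\vartheta+O\big(\|h\|_{\rm Lip}(s+\|\omega-\omega_\vartheta\|)\big)\Big), \tag{4}$$

$$\langle\Pi\omega-c\Psi(\omega,\gamma),\,\omega-\omega_\vartheta\rangle\ge\delta\|\omega-\omega_\vartheta\|^2. \tag{5}$$

*Moreover, $\|\nabla_xr_\vartheta\|\ge\delta$ on $\operatorname{supp}p\cap\{|r_\vartheta|\le\delta\}$.*

**Proof of Proposition 1 and Lemma 8.** Fix $\vartheta$. Cover $M_\vartheta$ by finitely many cubes, in each of which some partial derivative of $r_\vartheta$, say the first, is bounded away from zero. Take a subordinate smooth partition of unity. For parameters near $(\omega_\vartheta,\gamma)$ and small $s$, the equation $r=s$ determines $x_1$ smoothly from $(s,x_2,\dots,x_l,\omega,\gamma)$.

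The density of $P[h1\{r\in ds\}]$ near $s=0$ is thus a finite sum of weighted integrals of $hp/|\partial_1r|$ over $x_2,\dots,x_l$. It is Lipschitz in $(s,\omega,\gamma)$, with constant $O(\|h\|_{\rm Lip})$, and equals $\int h\,d\nu_\vartheta$ at $(0,\omega_\vartheta,\gamma)$. The same coordinates show that $\Psi$ is $C^1$, with

$$\partial_\omega\Psi=-\int\psi\otimes\psi\,d\nu_\vartheta,\qquad\partial_\gamma\Psi=P[1\{r_\vartheta<0\}\dot\psi]-\int\langle\omega_\vartheta,\dot\psi\rangle\psi\,d\nu_\vartheta .$$

They also show that $R$ has a locally Lipschitz gradient.

The population training objective has gradient $\Pi\omega-c\Psi$ and Hessian $A$. Since $\nu_\vartheta\neq0$, the form

$$\langle A\omega,\omega\rangle=\|w\|^2+c\int(w(\sqrt\gamma x)+b)^2\,d\nu_\vartheta$$

is coercive. Convexity gives uniqueness, and the implicit function theorem gives

$$\partial_c\omega_\vartheta=A^{-1}\Psi,\qquad\partial_\gamma\omega_\vartheta=cA^{-1}\partial_\gamma\Psi. \tag{6}$$

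The chain rule yields (3), and compactness of $\Theta$ yields Lemma 8.

For the hinge loss, $\nabla_\omega R=-\Psi$. Hence $q_\vartheta=-\partial_c\omega_\vartheta$ and $\partial_cF=-\langle\Psi,A^{-1}\Psi\rangle$. Finally, $c\Psi=\Pi\omega_\vartheta\ne0$ by Assumption 1. □

Let $\mathcal R$ be the set of residual functions $r(\cdot;\omega,\gamma)$ covered by Lemma 8. A *weight* is a product of at most two functions among

$$1,\quad\langle\omega',\psi_\gamma\rangle,\quad\langle\omega',\psi_\gamma\rangle^+,\quad\langle\omega',\dot\psi_\gamma\rangle,\quad\ell(r),\quad\ell'(r),$$

where $\|\omega'\|\le1$ and $r\in\mathcal R$. The last function is included only for smooth $\ell$.

**Lemma 9.** *There is an event $\mathcal G$, of probability tending to one, on which*

$$|(\hat P-P)[h1_E]|=O\Big(\sqrt{P(E)\kappa/N}+\kappa/N\Big).$$

*This holds simultaneously for all $\hat P\in\{P_i,\bar P_i\}_{i\in[k]}$, all weights $h$, and all sets $E=\{r\in I,\ r'\in I'\}$, where $r,r'\in\mathcal R$ and $I,I'$ are intervals whose finite endpoints lie in $[-\delta,\delta]$.*

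**Proof.** Functions in the unit ball of $H$ extend to entire functions that are uniformly bounded on each polydisc. On $\operatorname{supp}p$, the functions $\langle\omega',\psi_\gamma\rangle$ and $\langle\omega',\dot\psi_\gamma\rangle$ are therefore within $N^{-2}$ of Taylor polynomials of degree $O(\log N)$. Rounding their $O(\log^lN)$ coefficients shows that $\mathcal R$ and the weights have uniform $N^{-2}$-nets of size $\exp(O(\kappa))$. We choose the nets inside these classes.

Round the interval endpoints to a grid of mesh $N^{-2}$. Each $E$ then lies between two sets from a family of size $\exp(O(\kappa))$, whose difference has probability $O(N^{-2})$ by (4). Apply Bernstein's inequality and a union bound to these sets, multiplied by the net weights, and to the differences. □

We record three consequences, valid on $\mathcal G$ for all $r\in\mathcal R$. First, $\hat P(|r|\le s)=O(s+\kappa/N)$ for all $s\ge0$. Second, integrating this against $xs^{-2}ds$ over $s\geq x$, and using the bound $1$ for $s>\delta$, gives

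$$P_i[\min\{1,x/|r|\}]=O\big(x\log(2+1/x)+\kappa/N\big)\qquad(x>0). \tag{7}$$

Third, for any choice of subgradients $\ell'$,

$$\bar P_i\big[\ell'(r)\,(\psi,\langle\omega,\dot\psi\rangle)\big]=\nabla R(\omega_\vartheta,\gamma)+O\big(\|\omega-\omega_\vartheta\|+\sqrt{\kappa/N}\big). \tag{8}$$

**Lemma 10.** *Let $Nt\to0$. On $\mathcal G$, every classifier $\omega^{(i)}$ of a feasible point of (NLP-$t$) satisfies*

$$\|\omega^{(i)}-\omega_\vartheta\|=O\big(\tau\log(1/\tau)+\sqrt{\kappa/N}\big),$$

*where the first term is zero if $t=0$.*

**Proof.** With $\beta_j:=\alpha_j/C$, feasibility implies

$$\Pi\omega=cP_i[\beta\psi],\qquad\beta_jr_j^+\le\tau,\qquad(1-\beta_j)r_j^-\le\tau. \tag{9}$$

The duality gap of $(\omega,\alpha)$ in (1) is

$$\sum_j\big(\alpha_jr_j^++(C-\alpha_j)r_j^-\big)\le mt=o(1).$$

On the ball of radius $\delta$ about $\omega_\vartheta$, all subgradients of (1) are within $o(1)$ of $\Pi\omega-c\Psi$. Fix $\rho\le\delta$. By (5) and convexity, the objective grows at rate at least $\delta\rho/4$ along every ray from $\omega_\vartheta$, beyond radius $\rho/2$. Hence $\|\omega-\omega_\vartheta\|=o(1)$, uniformly.

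By (9), $|\beta_j-1\{r_j<0\}|\le\min\{1,\tau/|r_j|\}$, with the right side read as $1$ if $r_j=0$. So (7) and Lemma 9 give

$$\|\Pi\omega-c\Psi(\omega,\gamma)\|=O\big(\tau\log(1/\tau)+\sqrt{\kappa/N}\big).$$

Now apply (5). □

The ray argument also localizes the minimizers of any convex modification of (1) that changes its subgradients by $o(1)$. We use this below without further comment.

**Proof of Proposition 2.** Combine Lemma 10 with Lemma 9 for $h=\ell(r)$. □

## Appendix B. Proofs for Section 3

**Proof of Theorem 3.** We work on $\mathcal G$. By Lemma 10, $\|\omega^{(i)}-\omega_\vartheta\|=O(\epsilon_N)$. Adding the two relaxed constraints gives $\sigma_j\le2\tau+|r_j|$. The feasible set is therefore compact, and it is nonempty because it contains the solutions of (1). So a global minimizer exists.

Every local minimizer satisfies the Fritz John conditions. Consider any Fritz John point, and let the objective have multiplier $k\lambda_0$ with $\lambda_0\in\{0,1\}$.

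*Step 1: one training point.* Suppress $i$ and $j$. Let $\lambda_1,\dots,\lambda_6\ge0$ be the multipliers of

$$\alpha\ge0,\quad\alpha\le C,\quad\sigma\ge0,\quad r+\sigma\ge0,\quad\alpha(r+\sigma)\le t,\quad\sigma(C-\alpha)\le t.$$

Regard $r$ as a separate variable. The derivatives of these terms of the Lagrangian in $r$, $\alpha$, and $C$ are, respectively,

$$\zeta:=\lambda_5\alpha-\lambda_4,\qquad\mu:=\lambda_2-\lambda_1+\lambda_5(r+\sigma)-\lambda_6\sigma,\qquad\mu':=\lambda_6\sigma-\lambda_2 .$$

Stationarity in $\sigma$ gives $\zeta=\lambda_3-\lambda_6(C-\alpha)$. Since $t>0$, complementary slackness leaves three cases.

- If $\zeta>0$, then $\sigma=0$, $\alpha r=t$, $\mu=\zeta r^2/t+\lambda_2$, and $\mu'=-\lambda_2$.
- If $\zeta<0$, then $\sigma=-r$, $(C-\alpha)|r|=t$, $\mu=\zeta r^2/t-\lambda_1$, and $\mu'=-\zeta r^2/t$.
- If $\zeta=0$, then $\lambda_3=\dots=\lambda_6=0$, $\mu=\lambda_2-\lambda_1$, and $\mu'=-\lambda_2$.

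Also, $r>\tau$ forces $\lambda_2=0$, and $r<-\tau$ forces $\lambda_1=0$. With $\eta:=-\mu$, it follows that

$$\zeta=-C\big(\eta^+D(-r)-\eta^-D(r)\big)\ \text{ if }|r|\ne\tau,\qquad|\zeta|\le C|\eta|/\tau\ \text{ if }|r|=\tau. \tag{10}$$

Furthermore, $\mu'=\pi\eta$ for some $\pi\in[0,1]$, and $\pi=1\{r<0\}$ whenever $|r|>\tau$.

*Step 2: the adjoint equation.* Fix a split and put $g:=\lambda_0\bar P_i[\ell'(r)\psi]$. Stationarity in $u$ says that the last component of $g+\sum_j\zeta_j\psi(z_j)$ vanishes. Let $q\in\mathcal H$ be this vector with its last component replaced by the multiplier of $\sum_j\alpha_jy_j=0$. Stationarity in $\alpha$ then gives

$$\eta_j=\langle q,\psi(z_j)\rangle,\qquad\Pi q=g+\sum_j\zeta_j\psi(z_j). \tag{11}$$

The split contributes the following terms to the derivatives of the Lagrangian in $c$ and $\gamma$:

$$P_i[\pi\eta],\qquad\lambda_0\bar P_i[\ell'(r)\langle\omega,\dot\psi\rangle]+cP_i[\beta\langle q,\dot\psi\rangle]+\sum_j\zeta_j\langle\omega,\dot\psi(z_j)\rangle. \tag{12}$$

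*Step 3: averaging.* We have

$$D(r)=\int_\tau^\infty1\{\tau<r\le s\}\,\frac{2\tau}{s^3}\,ds,\qquad\int_\tau^\infty(s-\tau)\frac{2\tau}{s^3}\,ds=1.$$

For a weight $h$ and $\tau\le s\le\delta$, Lemmas 8 and 9 give

$$P_i[h1\{\tau<\pm r\le s\}]=(s-\tau)\int h\,d\nu_\vartheta+O\Big(s^2+s\epsilon_N+\sqrt{s\kappa/N}+\kappa/N\Big).$$

The range $s>\delta$ contributes $O(\tau)$ to both integrals. Hence

$$P_i[hD(\pm r)]=\int h\,d\nu_\vartheta+O(\epsilon_N)$$

for either sign. Only $O(\kappa)$ training points have $|r_j|=\tau$, and $\kappa/(N\tau)=O(\epsilon_N)$. So (10) yields

$$\sum_j\zeta_jh(z_j)=-c\int\langle q,\psi\rangle h\,d\nu_\vartheta+O(\epsilon_N\|q\|), \tag{13}$$

uniformly over $h=\langle\omega',\psi\rangle$ and $h=\langle\omega',\dot\psi\rangle$ with $\|\omega'\|\le1$.

*Step 4: conclusion.* By (11) and (13), $Aq=g+O(\epsilon_N\|q\|)$. If $\lambda_0=0$, coercivity gives $q=0$ in each split. The three cases of Step 1 then show that all multipliers of the splits vanish, since $\lambda_1\lambda_2=0$. By (12), so do the multipliers of the box. This contradicts the Fritz John conditions and proves (i).

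If $\lambda_0=1$, then (8) gives $q=q_\vartheta+O(\epsilon_N)$. By (4), (7), (8), (13), and Lemma 9, the two quantities in (12) equal those in (3) up to $O(\epsilon_N)$. Their sum over the splits lies in $-N_\Theta(\vartheta)$. This proves (ii). □

## Appendix C. Proofs for Section 4

Fix a split with $m_-$ negative labels. Define the *thresholds* $T_j(w):=y_j-w(\sqrt\gamma x_j)$, ordered as $T_{(1)}\ge T_{(2)}\ge\cdots$. Each order statistic is $1$-Lipschitz in $w$. We have $r_j=y_j(b-T_j)$ and

$$\sum_jr_j^-=\sum_j(T_j-b)^++m_-b-\sum_{y_j=-1}T_j. \tag{14}$$

For fixed $w$, the optimal biases therefore form the interval $J(w):=[T_{(m_-+1)},T_{(m_-)}]$.

**Lemma 11.** *If $\kappa N^2t\to0$, then $\sup_\Theta|F_{N,t}-F_{N,0}|=o(1/N)$ on $\mathcal G$.*

**Proof.** Exact solutions are feasible for (NLP-$t$). So it suffices to show, for $t>0$, that each feasible $\omega=(w,u)$ is within $o(1/N)$ of a solution of (1). Put $\rho:=(\kappa N^2t)^{1/2}$.

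Let $\tilde\beta_j:=\beta_j$ for positive labels and $\tilde\beta_j:=1-\beta_j$ for negative labels. Then $\sum_j\tilde\beta_j=m_-$ and $|\tilde\beta_j-1\{T_j>u\}|\le\tau/|r_j|$. By (7),

$$\sum_{|r_j|>\rho/N}\tau/|r_j|=O(\tau N\kappa/\rho)=O(\rho)<1.$$

If $u>T_{(m_-)}+\rho/N$, at most $m_--1$ thresholds are at least $u-\rho/N$. This would give $\sum_j\tilde\beta_j<m_-$. The other side is symmetric, so $\operatorname{dist}(u,J(w))\le\rho/N$.

Let $(w^0,b^0)$ solve (1), with $b^0$ as close to $u$ as possible. Denote its residuals and normalized multipliers by $r^0$ and $\beta^0$. Then $|r_j-r_j^0|\le x:=2\|w-w^0\|+\rho/N$. Considering the three possible signs of $r_j^0$, we obtain from (9) that

$$(\beta_j-\beta_j^0)(r_j-r_j^0)\le\tau\min\{1,x/|r_j^0|\}.$$

Thus (7) gives

$$\|w-w^0\|^2=C\sum_j(\beta_j-\beta_j^0)(r_j-r_j^0)=O\big(t\kappa(1+N\|w-w^0\|)\big).$$

Hence $N\|w-w^0\|=O(\rho)$, and likewise $N|u-b^0|=O(\rho)$. □

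We may now work with $t=0$. For fixed $\vartheta$, let $\hat\omega_i$ be the solution of (1) with the largest bias. Consider all training sets obtained from that of split $i$ by at most $n$ insertions or deletions, with $C$ unchanged. Let $\operatorname{osc}_n$ be $m$ times the diameter of the set of all their solutions.

**Lemma 12.** *For fixed $\vartheta$ and $n$, $\operatorname{osc}_n=O_{\mathbb P}(1)$.*

**Proof.** For an integer $\iota$, add $C\iota b$ to (1). By (14), minimizing over $b$ leaves $\frac12\|w\|^2$ plus $C$ times

$$\sum_{j\le m_-+\iota}T_{(j)}(w)-\sum_{y_j=-1}T_j(w).$$

Call the minimizer $w^\iota$ and its interval of optimal biases $J^\iota$. Increasing $\iota$ by one changes the displayed expression by a $1$-Lipschitz function. Inserting a point changes it by a $2$-Lipschitz function. By strong convexity, these operations move $w$ by at most $C$ and $2C$.

Suppose a new independent observation has its threshold in the interior of $J^\iota$. Its hinge loss vanishes when $b$ equals that threshold, so inserting it leaves $w^\iota$ unchanged. It then becomes the only observation at one endpoint of the new bias interval. At most two of the $m+1$ observations have this last property. By exchangeability, the supposed event has probability at most $2/(m+1)$.

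With probability tending to one, $\{w^\iota\}\times J^\iota$ is close to $\omega_\vartheta$. There, (4) bounds the density of the new threshold from below. Markov's inequality gives $|J^\iota|=O_{\mathbb P}(1/m)$. Consequently,

$$T_{(m_-+\iota)}(w^0)-T_{(m_-+\iota+1)}(w^0)\le|J^\iota|+2C|\iota|=O_{\mathbb P}(1/m).$$

After $n$ insertions or deletions, every optimal bias lies within $2nC$ of the interval $[T_{(m_-+2n+1)}(w^0),T_{(m_--2n)}(w^0)]$. The result follows. □

For $L\ge1$, enumerate the training points of split $i$ by $j\in[m]$ and put

$$s_j:=\frac mL\,r(z_j;\hat\omega_i,\gamma),\qquad\Xi_i:=\frac1L\sum_j\delta_{(z_j,s_j,j/m)} .$$

Let $\mathcal N_i(L)$ be the set of training points with $|s_j|\le1$. We write $Y=o_L$ if $\lim_{L\to\infty}\limsup_N\mathbb P(|Y|>\rho)=0$ for every $\rho>0$.

**Lemma 13.** *Fix $\vartheta$, and in (i)–(iii) also fix $L$.*

(i) *$|\mathcal N_i(L)|=O_{\mathbb P}(1)$.*

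(ii) *If $Q$ is closed and $\nu_\vartheta(Q)=0$, then $\operatorname{dist}(\mathcal N_i(L),Q)$ is bounded away from zero in probability.*

(iii) *If $i\ne i'$, then $\mathbb P(\mathcal N_i(L)\cap\mathcal N_{i'}(L)\ne\emptyset)\to0$.*

(iv) *For continuous $h$ with compact support, $\Xi_i[h]=\Xi[h]+o_L$, where $\Xi$ is the product of $\nu_\vartheta$ and Lebesgue measure on $\mathbb R\times[0,1]$.*

**Proof.** Let $\hat\omega_i^{-j}$ be the solution with $z_j$ deleted. It is independent of $z_j$. If $\operatorname{osc}_1\le L'$ and $z_j\in\mathcal N_i(L)$, then

$$|r(z_j;\hat\omega_i^{-j},\gamma)|\le(L+2L')/m. \tag{15}$$

By Lemma 10, we may also require $\|\hat\omega_i^{-j}-\omega_\vartheta\|\le N^{-1/4}$. Condition on the other observations and apply (4). For Lipschitz $h\ge0$, the expected sum of $h(z_j)$ over the indices satisfying both conditions is at most

$$2(L+2L')\int h\,d\nu_\vartheta+o(1).$$

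With Lemma 12, the choice $h=1$ proves (i). The choice $h=(1-\operatorname{dist}(\cdot,Q)/\rho)^+$ with $\rho\downarrow0$ proves (ii).

For (iii), the sets $\{r(\cdot;\hat\omega_i,\gamma)<0\}$ and $\{r_\vartheta<0\}$ differ by a set of probability $O(\sqrt{\kappa/N})$. Lemma 9 and (9) therefore give

$$\Pi\hat\omega_i-c\Psi(\hat\omega_i,\gamma)=c(P_i-P)[1\{r_\vartheta<0\}\psi]+O\big((\kappa/N)^{3/4}\big).$$

The left side is $A(\hat\omega_i-\omega_\vartheta)+o(\|\hat\omega_i-\omega_\vartheta\|)$. Moreover, $P_i-P_{i'}=(\bar P_{i'}-\bar P_i)/(k-1)$. By the central limit theorem in $\mathcal H$ and Lemma 12, for a common training point $z_j$,

$$\Gamma_N:=\sqrt N(\hat\omega_i^{-j}-\hat\omega_{i'}^{-j})$$

converges in law to a centered Gaussian vector $\Gamma$.

For fixed $z$, the variance of $\langle\Gamma,\psi(z)\rangle$ is a positive multiple of the $P$-variance of $1\{r_\vartheta<0\}\langle A^{-1}\psi(z),\psi\rangle$. This function vanishes on $\{r_\vartheta>0\}$, which has positive probability. If its variance were zero, then $(w,b):=A^{-1}\psi(z)$ would satisfy $w+b=0$ on an open set. Since $w$ is analytic and vanishes at infinity, this would force $(w,b)=0$, which is impossible.

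Now use (15) with $h=(1-|\langle\Gamma_N,\psi\rangle|/\rho)^+$. This function is independent of $z_j$, is bounded by one, and has a tight Lipschitz constant. If $\operatorname{osc}_1\le L'$ in both splits, a point of $\mathcal N_i(L)\cap\mathcal N_{i'}(L)$ has $h(z_j)\ge1/2$. The probability that this happens is asymptotically at most

$$4(L+2L')\,\mathbb E\int(1-|\langle\Gamma,\psi\rangle|/\rho)^+\,d\nu_\vartheta .$$

Let $\rho\downarrow0$ and then $L'\to\infty$.

For (iv), it suffices to take $h\ge0$ Lipschitz. Let $\overline h$ and $\underline h$ be its supremum and infimum over shifts of $s$ by at most $2/\sqrt L$. Define

$$E:=\{\operatorname{osc}_2\le\sqrt L,\ \|\hat\omega_i-\omega_\vartheta\|\le2N^{-1/4}\}.$$

Expand $\Xi_i[h]^2$. In each term, delete the one or two observations involved, replace $h$ by $\overline h$, and condition on the rest. By (4),

$$\limsup_N\mathbb E\big[1_E\,\Xi_i[h]^2\big]\le\Xi[\overline h]^2+O(1/L).$$

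Conversely, $E$ holds whenever the training set without $z_j$ has $\operatorname{osc}_3\le\sqrt L$ and $\|\hat\omega_i^{-j}-\omega_\vartheta\|\le N^{-1/4}$. This event $E_j$ is independent of $z_j$, so

$$\liminf_N\mathbb E\big[1_E\,\Xi_i[h]\big]\ge\Xi[\underline h]\,\liminf_N\mathbb P(E_1).$$

By Lemmas 10 and 12, the probabilities of $E$ and $E_1$ tend to one as $N\to\infty$ and then $L\to\infty$. The two moment bounds prove (iv). □

### Creating a local minimizer

By Assumption 2, we can choose a Lipschitz function $\chi$ with values in $[0,1]$ and compact support, with two properties. First, on $\operatorname{supp}\chi$, none of $p$, $\eta_{\vartheta^*}$, and the projection of $\nabla_\vartheta r_{\vartheta^*}$ onto the directions of $\Phi$ vanishes. Second, the function

$$W_\vartheta(a):=\frac ck\int\chi\,|\eta_\vartheta|\min\{1,|a^\top\nabla_\vartheta r_\vartheta|\}\,d\nu_\vartheta$$

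satisfies $W_{\vartheta^*}(a)>0$ for all nonzero $a$ parallel to $\Phi$.

Let $\mathbb A$ be the set of unit vectors in the tangent cone of $\Theta$ at $\vartheta^*$. On $\mathbb A$, we have $a^\top\nabla F(\vartheta^*)\ge0$, strictly so if $a$ is not parallel to $\Phi$. By compactness, there is $\mu_0>0$ such that

$$a^\top\nabla F(\vartheta^*)+\varepsilon W_{\vartheta^*}(a)\ge6\varepsilon\mu_0\qquad(a\in\mathbb A,\ 0<\varepsilon\le1).$$

A small $\varepsilon$ is fixed in the next proof. Given $\varepsilon$, put $\delta_0:=\varepsilon\mu_0$. Choose a connected neighborhood $U$ of $\vartheta^*$ in the relative interior of $\Phi$, on which the first property of $\chi$ persists and

$$a^\top\nabla F(\vartheta)+\varepsilon W_\vartheta(a)\ge5\delta_0\qquad(a\in\mathbb A,\ \vartheta\in U). \tag{16}$$

On $\operatorname{supp}\chi$, the function $\varsigma:=\operatorname{sign}\eta_\vartheta$ does not depend on $\vartheta\in U$.

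For a sample $\mathcal S$ and $\vartheta\in U$, define

$$\operatorname{dep}_\vartheta(\mathcal S):=\frac mL\Big(\min_{a\in\mathbb A}F_{N,0}(\vartheta+La/m)-F_{N,0}(\vartheta)\Big).$$

We modify $\mathcal S$ as follows. In split $1$, select the training points with

$$j/m\le\varepsilon\chi(z_j)\quad\text{and}\quad-1\le\varsigma(z_j)s_j\le0.$$

Replace each selected $x_j$ by

$$x_j+\varsigma(z_j)\,\frac Lm\,\frac{\nabla_xr_\vartheta(z_j)}{\max\{\|\nabla_xr_\vartheta(z_j)\|^2,\delta^2\}} . \tag{17}$$

With $\hat\omega_1$ held fixed, this changes $s_j$ by $\varsigma(z_j)+o(1)$. Call the new sample $\mathcal S^\vartheta$.

**Lemma 14.** *If $\varepsilon$ is small enough, then for each $\vartheta\in U$, with probability tending to one as $N\to\infty$ and then $L\to\infty$,*

$$\operatorname{dep}_\vartheta(\mathcal S^\vartheta)\ge3\delta_0,\qquad\|\hat\omega_1(\mathcal S^\vartheta)-\hat\omega_1(\mathcal S)\|\le L/m. \tag{18}$$

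**Proof.** Let $\|a\|\le1$ and $\|\Delta\|\le1$, with $\Delta\in\mathcal H$. Write $\omega_a:=a_c\partial_c\omega_\vartheta+a_\gamma\partial_\gamma\omega_\vartheta$. Consider

$$\vartheta'=\vartheta+\frac Lm a,\qquad\omega'=\hat\omega_i(\mathcal S)+\frac Lm(\omega_a+\Delta).$$

At these parameters, the residual of $z_j$ is $(L/m)(s_j+\xi(z_j)+o(1))$, where

$$\xi:=a^\top\nabla_\vartheta r_\vartheta+\langle\Delta,\psi\rangle .$$

For the sample $\mathcal S$, a subgradient of (1) has the form $\Pi\omega'-c'P_i[\beta'\psi_{\gamma'}]$, where $\beta'_j\in[0,1]$ equals $1$ for negative residuals and $0$ for positive ones. Subtract the identity $\Pi\hat\omega_i-cP_i[\hat\beta\psi]=0$ and multiply by $m/L$. The result is

$$\Pi(\omega_a+\Delta)-a_c\Psi-ca_\gamma P[1\{r_\vartheta<0\}\dot\psi]-\frac cL\sum_j(\beta_j'-\hat\beta_j)\psi(z_j)+o_L. \tag{19}$$

The functions $\xi$, and the functions $\langle\omega'',\psi\rangle$ with $\|\omega''\|\le1$, form precompact sets in the uniform norm on $\operatorname{supp}p$. A strip of width $\rho$ about a graph $s=-\xi(z)$ has $\Xi$-measure $O(\rho)$. Applying Lemma 13(iv) to finitely many continuous upper and lower approximations therefore gives, uniformly in $a$, $\Delta$, and $\beta'$,

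$$\frac1L\sum_j(\beta'_j-\hat\beta_j)\psi(z_j)=-\int\xi\psi\,d\nu_\vartheta+o_L .$$

By (6), expression (19) equals $A\Delta+o_L$.

Now pass to $\mathcal S^\vartheta$. In splits $i\ne1$, no moved point changes the sign of its residual, with probability tending to one, by Lemma 13(iii). For split $1$, use the identity

$$\int_{-1\le\varsigma s\le0}\big(1\{s+\varsigma+\xi<0\}-1\{s+\xi<0\}\big)\,ds=-\varsigma(1-|\xi|)^+ .$$

The boundary of the selection region is $\Xi$-null, so Lemma 13(iv) applies again. Every rescaled subgradient for $\mathcal S^\vartheta$ equals

$$A\Delta+1\{i=1\}\,\varepsilon c\int\chi\varsigma(1-|\xi|)^+\psi\,d\nu_\vartheta+o_L .$$

For small $\varepsilon$, this has positive inner product with $\Delta$ on the sphere $\|\Delta\|=1$. By convexity, all solutions at $\vartheta'$ have $\|\Delta\|<1$. Taking $a=0$ proves the second claim.

At a solution, some subgradient vanishes. This first gives $\Delta=O(\varepsilon)+o_L$, and then

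$$\Delta=-1\{i=1\}\,\varepsilon cA^{-1}\int\chi\varsigma\,(1-|a^\top\nabla_\vartheta r_\vartheta|)^+\psi\,d\nu_\vartheta+O(\varepsilon^2)+o_L .$$

Moving $O_{\mathbb P}(1)$ validation points by $O(1/N)$ changes the validation losses by $O_{\mathbb P}(N^{-2})$. Integrate (8) along the segment from $(\hat\omega_i,\gamma)$ to $(\omega',\gamma')$, and use $\langle\nabla_\omega R,A^{-1}\psi\rangle=\eta_\vartheta$. Averaging over the splits and subtracting the case $a=0$, we obtain for $\mathcal S^\vartheta$

$$\frac mL\big(F_{N,0}(\vartheta')-F_{N,0}(\vartheta)\big)=a^\top\nabla F(\vartheta)+\varepsilon W_\vartheta(a)+O(\varepsilon^2)+o_L .$$

The constant in $O(\varepsilon^2)$ does not depend on $\vartheta$, $L$, or $U$. Choose $\varepsilon$ so that this term is at most $\delta_0$ in absolute value, and apply (16). □

### Proof of Theorem 5

Choose a relatively open ball $U'$ whose closure lies in $U\cap V$. Let $X_N$ be the proportion, in $d$-dimensional volume, of points $\vartheta\in U'$ with $\operatorname{dep}_\vartheta(\mathcal S)>\delta_0$. We show that $X_N$ is bounded away from zero in probability.

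Fix $\rho>0$, and put

$$\pi(\vartheta):=\limsup_N\mathbb P\big(\text{(18) fails or }|\mathcal N_1(5L)|>n_0\big).$$

By Lemmas 13(i) and 14 and dominated convergence, we can fix $L$, and then $n_0$, so that the mean of $\pi$ over $U'$ is at most $\rho$. Fix an integer $K\ge2\cdot3^{n_0}/\rho$.

*Step 1: modifications do not interfere.* For $z\in\operatorname{supp}\chi$, the function $\vartheta'\mapsto r_{\vartheta'}(z)$ has nonzero gradient on $U$, so its zero set is null. By Fubini's theorem, almost every tuple $(\vartheta_1,\dots,\vartheta_K)\in(U')^K$ satisfies

$$\nu_{\vartheta_n}(\operatorname{supp}\chi\cap M_{\vartheta_{n'}})=0\qquad(n\ne n').$$

Fix such a tuple. By Lemma 13(ii), the points moved to form $\mathcal S^{\vartheta_n}$ have $|r_{\vartheta_{n'}}|$ bounded away from zero in probability.

Consider hyperparameters within $L/m$ of $\vartheta_{n'}$. Near $\omega_{\vartheta_{n'}}$, where all solutions lie, the modification changes (1) by a linear function of $w$ of norm $O_{\mathbb P}(N^{-2})$. It therefore moves the optimal $w$ by $O_{\mathbb P}(N^{-2})$. The thresholds of the moved points stay away from $J(w)$, so the endpoints of $J(w)$ also move by $O_{\mathbb P}(N^{-2})$. Thus, with probability tending to one,

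$$|\operatorname{dep}_{\vartheta_{n'}}(\mathcal S^{\vartheta_n})-\operatorname{dep}_{\vartheta_{n'}}(\mathcal S)|\le\delta_0\qquad(n\ne n'). \tag{20}$$

*Step 2: a modification has bounded cost.* Let $E$ be the event that all $K$ depths of $\mathcal S$ are at most $\delta_0$. Let $E_n$ be the part of $E\cap\mathcal G$ on which (20) holds and, at $\vartheta_n$, both (18) and $|\mathcal N_1(5L)|\le n_0$ hold. The map $\mathcal S\mapsto\mathcal S^{\vartheta_n}$ sends $E_n$ into

$$H_n:=\{\operatorname{dep}_{\vartheta_n}\ge3\delta_0,\ \operatorname{dep}_{\vartheta_{n'}}\le2\delta_0\text{ for all }n'\ne n\}.$$

The events $H_1,\dots,H_K$ are disjoint.

Partition $E_n$ according to the selected indices and their signs $\varsigma$. On each part, (17) is an injective bi-Lipschitz map with Jacobian $1+o(1)$. It moves at most $n_0$ points, all in $\operatorname{supp}\chi$, where $p$ is bounded below. So the image of each part has at least half the probability of that part.

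A given sample lies in at most $3^{n_0}$ of these images. Indeed, by (18), each moved point has absolute residual at most $3L/m$ under $\hat\omega_1(\mathcal S^{\vartheta_n})$. The set of all training indices with this property is determined by the modified sample. By (18) again, it is contained in the index set of the original $\mathcal N_1(5L)$, so it has at most $n_0$ elements. Each of these is unmoved or moved with one of two signs.

Hence $\mathbb P(E_n)\le2\cdot3^{n_0}\,\mathbb P(H_n)$. Summing over $n$ and using disjointness,

$$\limsup_N\mathbb P(E)\le\frac{2\cdot3^{n_0}}K+\frac1K\sum_{n}\pi(\vartheta_n).$$

*Step 3: counting.* The mean of $\mathbb P(E)$ over all tuples is $\mathbb E(1-X_N)^K$. Fatou's lemma gives $\limsup_N\mathbb E(1-X_N)^K\le2\rho$. Since $(1-\frac1{2K})^K\ge\frac12$,

$$\limsup_N\mathbb P\big(X_N\le1/(2K)\big)\le4\rho .$$

Suppose $X_N>1/(2K)$. By comparing volumes, we find at least $\rho'N^d$ points of $U'$ with depth above $\delta_0$ and mutual distances above $2L/m$, where $\rho'>0$ does not depend on $N$.

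For each such point, minimize the objective of (NLP-$t$) over all feasible points whose hyperparameters lie in the closed ball of radius $L/m$ about it. This set is compact on $\mathcal G$, as in Appendix B. By Lemma 11, $F_{N,t}$ is larger on the bounding sphere than at the center. The minimizer therefore has its hyperparameters in the open ball, and is a local minimizer of (NLP-$t$). The balls are disjoint and lie in $V$. Since $\rho$ was arbitrary, the theorem follows. □

### Proof of Proposition 6

Put $G_\gamma(x',x):=e^{-\gamma(x-x')^2}-e^{-\gamma(x+x')^2}$. First let $\lambda=0$, so that $P$ consists of four atoms. Consider the odd classifier

$$f=\alpha\,G_\gamma(2,\cdot)+c\varepsilon\,G_\gamma(1,\cdot),$$

with $\alpha$ determined by $f(2)=1$. Uniformly on $\Theta$,

$$\alpha=\frac1{1-e^{-16\gamma}}+O(\varepsilon),\qquad f(1)=\frac{e^{-\gamma}}{1+e^{-8\gamma}}+O(\varepsilon),\qquad f'(2)=8\alpha\gamma e^{-16\gamma}+O(\varepsilon).$$

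For small $\varepsilon$, we have $0<\alpha<c(\frac12-\varepsilon)$, $f(1)<1$, and $f'(2)>0$. Thus $f$ satisfies the optimality conditions. It is the unique solution, because the multipliers at $\pm2$ lie strictly between their bounds.

The risk is $F=2\varepsilon(1-f(1))$. The function $e^{-\gamma}/(1+e^{-8\gamma})$ has its unique maximum at $\gamma_0=(\log7)/8\in(0.2,0.3)$. For small $\varepsilon$, the value $F(4,\gamma_0)$ is therefore below both $F(4,0.2)$ and $F(4,0.3)$.

Now fix $\varepsilon$ and let $\lambda\downarrow0$. The convex training objectives converge uniformly on bounded sets, so their solutions $f_\vartheta$ converge to $f$ in $\mathcal H$, uniformly on $\Theta$. Hence they converge in $C^1$. Gaussians with distinct centers are linearly independent, so the probability of the margin violators near each of $\pm2$ tends to $\alpha/c\in(0,\frac12-\varepsilon)$.

The margin thus consists of one point in the interior of each of these two bumps, and $f_\vartheta'\ne0$ at both points. This proves Assumption 1. By uniqueness, $f_\vartheta$ is odd, and the margin points are $\pm x_\vartheta$. Moreover,

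$$f_\vartheta(x)=c\int_{-\infty}^{x_\vartheta}G_\gamma(x',x)\,p(x',1)\,dx',\qquad f_\vartheta(x_\vartheta)=1. \tag{21}$$

Suppose $(\partial_cf_\vartheta)(x_\vartheta)=0$. The second equation in (21) gives $\partial_cx_\vartheta=0$. The first then gives $(\partial_cf_\vartheta)(x_\vartheta)=1/c$, a contradiction. Likewise, $(\partial_\gamma f_\vartheta)(x_\vartheta)=0$ would imply $\partial_\gamma x_\vartheta=0$, and then

$$0=c\int_{-\infty}^{x_\vartheta}\partial_\gamma G_\gamma(x',x_\vartheta)\,p(x',1)\,dx'=16\alpha e^{-16\gamma}+O(\varepsilon)+o(1),$$

which is false for small $\varepsilon$ and $\lambda$.

Let $\gamma^*$ be the largest minimizer of $F(4,\cdot)$ on $[0.2,0.3]$. It is an interior point for small $\lambda$. Since $\partial_cF<0$, the point $\vartheta^*=(4,\gamma^*)$ solves (2) and satisfies Assumption 2. By maximality of $\gamma^*$, the derivative $\partial_\gamma F(4,\cdot)$ cannot vanish on an interval with left endpoint $\gamma^*$. □
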